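\documentclass[11pt,a4paper]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\title{Meixner-type free gamma networks:\\ resistance formulas and bipolar orientations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

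\begin{abstract}
We study finite two-terminal electrical networks with freely independent random resistances, where every edge lies on a simple path between the terminals. With matching scales, Meixner-type free gamma distributions are preserved by series and by parallel connection. We show that such an identity exists on every network. For arbitrary shape parameters $p_e>0$, the scale parameters can be chosen so that the effective resistance is free gamma with shape $\sum_e p_e+b$, where $b$ is the number of independent cycles. Up to a common factor, these choices are in bijection with the bipolar orientations of the network, so they are counted by Crapo's beta invariant. They are also exactly the choices that minimize the ratio of the variance of the effective resistance to its squared mean. If the shapes avoid an explicit finite set of hyperplanes, no other choice of scales produces a generalized Meixner-type free gamma distribution. The proofs rest on a spanning tree formula for the S-transform of the effective resistance, valid for all bounded, positive, invertible free resistances.
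\end{abstract}

\section{Introduction}\label{sec:intro}

Free probability has more than one gamma distribution. The one considered here belongs to the free Meixner class \cite{Ans03,BB06}. Sakuma and Ueda \cite{SU25} placed it in a three-parameter family $\mu_{t,\theta,\lambda}$ and began to develop its beta-gamma algebra. Their identities show that free gamma variables with matching scales reproduce under sums and also under harmonic sums. These two operations are the rules for connecting resistors in series and in parallel. Most networks cannot be assembled by these two rules, and the smallest example is the Wheatstone bridge. This leads to the following question.

\begin{quote}
{\it Put freely independent free gamma resistances on the edges of an arbitrary network. Can the effective resistance be free gamma again, and if so, for which parameters?}
\end{quote}

We use the following notation throughout.
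\begin{itemize}
\setlength{\itemsep}{-\parsep}
\item ({\it Random variables}) All random variables belong to a $C^*$-probability space $(\calA,\varphi)$ with $\varphi$ faithful. We write $X\sim\mu$ if $X$ has law $\mu$, and $\kappa_1(X)$, $\kappa_2(X)$ for its mean and variance.
\item ({\it Network}) A network $N$ is a finite connected graph $(V,E)$, with multiple edges allowed, together with two distinct terminals $o_+,o_-\in V$. We always assume that every edge lies on a simple path from $o_+$ to $o_-$; other edges would carry no current. We put $b:=|E|-|V|+1$, and $\widehat N$ is the graph obtained by adding an edge between the terminals.
\item ({\it Effective resistance}) For positive invertible resistances $X=(X_e)_{e\in E}$, the effective resistance between the terminals is a positive invertible element $\sfR(X)\in\calA$, see Section \ref{sec:networks}. For scalars it is the usual one.
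\end{itemize}

We first recall the known identities. The {\it Meixner-type free gamma distribution} $\eta(p,\theta)$, with shape $p>0$ and scale $\theta>0$, has R-transform $\frac p2(1-\sqrt{1-4\theta z})$. Let $G^{(p)}$ denote a variable with law $\eta(p,1)$. Then $\theta G^{(p)}\sim\eta(p,\theta)$, and $p^2/G^{(p)}$ has the Marchenko--Pastur law of rate $1+p$ \cite[Lemma 4.2]{SU25}. For free $G_1^{(p)}$ and $G_2^{(q)}$ this gives
\begin{equation}\label{eq:seriesparallel}
G_1^{(p)}+G_2^{(q)}\overset{\rmd}{=}G^{(p+q)},\qquad
\left(\frac{p^2}{G_1^{(p)}}+\frac{q^2}{G_2^{(q)}}\right)^{-1}\overset{\rmd}{=}\frac{G^{(p+q+1)}}{(p+q+1)^2}.
\end{equation}
The second identity appears in \cite[Theorem 6.4]{SU25} for $2^n$ identically distributed terms. Identities related to the free Lukacs property, for sums and quadratic forms, are found in \cite{Szp15,EHH26}. In classical probability, exact laws of this kind are known for trees with inverse Gaussian and reciprocal inverse Gaussian resistances \cite{BNK98}. We know of no earlier free gamma identity for a network that is not series-parallel. We now describe the results section by section.

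In Section \ref{sec:formula}, we compute the law of $\sfR(X)$ for general free resistances. For scalar resistances $r\in(0,\infty)^E$, let $q_e(r)$ be the probability that $e$ is missing from the random spanning tree with edge weights $1/r_e$. Let $\eps_e(r)$ be the fraction of the total energy that is dissipated in $e$. Write $T_X(u):=1/S_X(-u)$, where $S_X$ is the S-transform.

\begin{thm}[{\bf Free resistance formula}, see Theorem \ref{thm:formula}]\label{main1}
Let $(X_e)_{e\in E}$ be free, positive and invertible. For each $u\in[0,1]$, the system
$$
r_e=T_{X_e}\big(q_e(r)+u\,\eps_e(r)\big),\qquad e\in E,
$$
has a unique solution $r(u)\in(0,\infty)^E$, and $T_{\sfR(X)}(u)=\sfR(r(u))$.
\end{thm}

Operator-valued subordination already describes the law of a rational function of free variables by a matrix fixed point equation \cite{BMS17,HMS18}. It is also known that effective medium equations become exact for free disorder \cite{NeuS95}. Theorem \ref{main1} is an instance of these principles. What we need is its explicit form in terms of spanning trees, for which we give a direct proof.

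In Section \ref{sec:variance}, we apply the formula to the generalized distributions $\mu_{t,\theta,\lambda}$ with $1\le\lambda<1+t/\theta$, which is the range of invertible variables. We label them by the mean $t$ and two shapes:
$$
\mu[t;p,a]:=\mu_{t,\theta,\lambda},\qquad p=\frac t\theta\in(0,\infty),\quad a=\frac{t}{\theta(\lambda-1)}\in(1,\infty].
$$
In particular $\eta(p,\theta)=\mu[p\theta;p,\infty]$.

\begin{thm}[{\bf Variance inequality}, see Theorem \ref{thm:variance}]\label{main2}
Let $X_e\sim\mu[t_e;p_e,a_e]$ be free, and put $P:=\sum_ep_e+b$ and $A:=\sum_ea_e-b$. Then
$$
\frac{\kappa_2(\sfR(X))}{\kappa_1(\sfR(X))^2}\ge\frac1P+\frac1A,
$$
with equality if and only if $\sfR(X)\sim\mu[t;P,A]$ for some $t>0$.
\end{thm}

In Section \ref{sec:count}, we find all cases of equality. A {\it bipolar orientation} of $N$ is an acyclic orientation in which $o_+$ is the only source and $o_-$ is the only sink. The number of bipolar orientations is Crapo's beta invariant $\beta(\widehat N)\ge1$ \cite{Cra67,GZ83}. It equals $1$ exactly for series-parallel networks \cite{Bry71}. The following is the main result.

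\begin{thm}[{\bf Free gamma identities on a network}, see Theorem \ref{thm:count}]\label{main3}
Fix shapes $p_e>0$, put $P:=\sum_ep_e+b$, and let $G_e\sim\eta(p_e,1)$ be free. Up to a common factor, there are exactly $\beta(\widehat N)$ vectors $(\theta_e)\in(0,\infty)^E$ such that
$$
\sfR\big((\theta_eG_e)_{e\in E}\big)\sim\eta(P,\theta)\qquad\text{for some }\theta>0.
$$
There is one for each bipolar orientation, and it is determined by the maximizer of a strictly concave function.
\end{thm}

For example, the Wheatstone bridge has two such identities for each choice of shapes. If $G_1,\dots,G_5\sim\eta(1,1)$ are free, one of them is
\begin{equation}\label{eq:bridgeintro}
\sfR\big(c_-G_1,\ c_+G_2,\ c_+G_3,\ c_-G_4,\ 15\,G_5\big)\sim\eta(7,1),\qquad c_\pm=16\pm\tfrac72\sqrt{15}.
\end{equation}
Here $5$ is the middle edge, and the two remaining paths are $1,3$ and $2,4$.

The closest precedent for the count is a deterministic theorem of Abrams and Kenyon \cite{AK17}: prescribed positive edge energies are realized by exactly one choice of conductances for each bipolar orientation. Our condition on the scales turns out to be
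$$
P\,\eps_e(r)=p_e+q_e(r),\qquad e\in E.
$$
Their problem is this one without the spanning tree term $q_e(r)$, which depends on the unknown $r$. The idea of maximizing a concave function on one polytope for each orientation is theirs. The additional step here is to show that concavity survives the spanning tree term.

In Section \ref{sec:rigidity}, we ask whether the effective resistance can be free gamma with a shape other than $P$. Put $p(I):=\sum_{e\in I}p_e$ for $I\subset E$. We call the shapes {\it non-resonant} if
\begin{equation}\label{eq:NR}
p(I)-p(J)\notin\{0,\pm1,\dots,\pm b\}\qquad\text{for all distinct }I,J\subset E.
\end{equation}
This excludes finitely many hyperplanes.

\begin{thm}[{\bf Rigidity}, see Theorem \ref{thm:rigidity}]\label{main4}
Let $X_e\sim\eta(p_e,\theta_e)$ be free, and suppose that $\sfR(X)\sim\mu_{t,\theta,\lambda}$ for some $t,\theta>0$ and $\lambda\ge1$. Then $\lambda=1$. If the shapes are non-resonant, then also $t/\theta=P$, so $(\theta_e)$ is one of the $\beta(\widehat N)$ solutions in Theorem \ref{main3}.
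\end{thm}

We do not know whether \eqref{eq:NR} can be removed from Theorem \ref{main4}, see Section \ref{sec:final}. It is not needed in the other three theorems.

\section{Preliminaries}

\subsection{The S-transform as a family of means}

For background on freeness and the R- and S-transforms we refer to \cite{NS06}. Let $X\sim\mu$ be positive and invertible. For $u\in[0,1]$, we define $T_X(u)$ as the unique solution $r>0$ of
\begin{equation}\label{eq:T}
\int\frac{x-r}{(1-u)r+ux}\,\mu(\rmd x)=0.
\end{equation}
For $u=1/d$ this is the effective medium equation of the lattice $\mathbb Z^d$ \cite{Kir73}. The derivatives of the integrand in $r$ and in $u$ are
$$
-\frac{x}{((1-u)r+ux)^2}\qquad\text{and}\qquad-\frac{(x-r)^2}{((1-u)r+ux)^2}.
$$
Hence $T_X$ is well defined, nonincreasing and real analytic on $[0,1]$. Its values lie in the convex hull of the support of $\mu$, and
\begin{equation}\label{eq:Tmoments}
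T_X(0)=\kappa_1(X),\qquad-(\log T_X)'(0)=\frac{\kappa_2(X)}{\kappa_1(X)^2}.
\end{equation}
For $0<u<1$, equation \eqref{eq:T} is equivalent to
\begin{equation}\label{eq:Tresolvent}
\varphi\big((X+y)^{-1}\big)=\frac1{r+y},\qquad\text{where }y=\frac{1-u}{u}\,r.
\end{equation}
This says that $\Psi_\mu(z)=\int\frac{xz}{1-xz}\mu(\rmd x)$ takes the value $-u$ at $z=-1/y$. Since $S_\mu(z)=\frac{1+z}{z}\Psi_\mu^{\langle-1\rangle}(z)$, we obtain $T_X(u)=1/S_\mu(-u)$. In particular, $T_X$ determines $\mu$.

\subsection{Generalized Meixner-type free gamma distributions}

For $t,\theta>0$ and $\lambda\ge1$, the measure $\mu_{t,\theta,\lambda}$ of \cite{SU25} is characterized by
$$
S_{\mu_{t,\theta,\lambda}}(z)=\frac{t-\theta z}{t(t+\theta(\lambda-1)z)},
$$
see \cite[Lemma 4.1]{SU25}. It has compact support, and the support is contained in $(0,\infty)$ if and only if $\lambda<1+t/\theta$ \cite[Proposition 3.4]{SU25}. In the notation of the introduction,
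\begin{equation}\label{eq:Tgamma}
X\sim\mu[t;p,a]\quad\Longleftrightarrow\quad T_X(u)=t\,\frac{1-u/a}{1+u/p},
\end{equation}
with the convention $1/\infty=0$. For $a<\infty$, this law is a dilation of Yoshida's free beta prime distribution $f\beta'(a,1+p)$, see \cite{Yos20} and \cite[Theorem 4.3]{SU25}.

\subsection{Electrical networks}\label{sec:networks}

Fix a reference direction on each edge, and a spanning tree. Let $\Gamma$ be the real matrix with rows indexed by $E$ and the following $b+1$ columns. Column $0$ is the signed indicator of the tree path from $o_+$ to $o_-$. Columns $1,\dots,b$ are the signed indicators of the fundamental cycles. These columns are linearly independent. For positive invertible $X_e\in\calA$, we define
$$
M(X):=\Gamma^{\top}\diag(X_e)\,\Gamma\in M_{b+1}(\calA),\qquad\sfR(X):=\big([M(X)^{-1}]_{00}\big)^{-1}.
$$
Thus $\sfR(X)$ is a Schur complement, or shorted operator \cite{AT75}. If $\calA$ acts on a Hilbert space, then $\langle\sfR(X)\xi,\xi\rangle$ is the minimum of $\sum_e\langle X_ej_e,j_e\rangle$ over all vector-valued flows $(j_e)$ of total strength $\xi$ from $o_+$ to $o_-$. This is Thomson's principle. It shows that $\sfR(X)$ does not depend on the choices made. Two edges in series give $X_1+X_2$, and two in parallel give $(X_1^{-1}+X_2^{-1})^{-1}$.

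We collect the classical facts that we need for scalar resistances $r\in(0,\infty)^E$; see \cite[Chapters 2 and 4]{LP16} for the theory. Put
$$
K_0(r):=\sum_{\tau}\prod_{e\notin\tau}r_e,\qquad K_1(r):=\sum_{\sigma}\prod_{e\notin\sigma}r_e.
$$
Here $\tau$ runs over the spanning trees, and $\sigma$ runs over the spanning forests with two components that separate the terminals. These polynomials are homogeneous of degrees $b$ and $b+1$. Let $\Pi$ be the matrix unit at position $(0,0)$, and let $M_0(r)$ be $M(r)$ with row and column $0$ deleted. The matrix-tree theorem, in its cycle form, gives
\begin{equation}\label{eq:Kirchhoff}
\det M_0(r)=K_0(r),\qquad\det(M(r)+y\Pi)=K_1(r)+yK_0(r),\qquad\sfR(r)=\frac{K_1(r)}{K_0(r)}.
\end{equation}
The quantities in Theorem \ref{main1} are
$$
q_e(r)=\frac{\partial\log K_0}{\partial\log r_e},\qquad\eps_e(r)=\frac{\partial\log\sfR}{\partial\log r_e}.
$$
They lie in $[0,1]$, they do not change when $r$ is multiplied by a constant, and
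\begin{equation}\label{eq:sums}
\sum_eq_e=b,\qquad\sum_e\eps_e=1.
\end{equation}
Let $h:V\to[0,1]$ be the voltage, that is, the function with $h(o_+)=1$ and $h(o_-)=0$ that is harmonic elsewhere for the conductances $1/r_e$. Let $v_e$ be the drop of $h$ along $e$, and let $i_e=\sfR(r)v_e/r_e$ be the unit current. Then
\begin{equation}\label{eq:energy}
|v_e|\le1,\qquad|i_e|\le1,\qquad\eps_e=\frac{\sfR(r)\,v_e^2}{r_e}=\frac{r_e\,i_e^2}{\sfR(r)}.
\end{equation}

Finally, we put $\alpha_e(u,r):=q_e(r)+u\,\eps_e(r)$. In the coordinates $x_e=\log r_e$, the vector $\alpha(u,r)$ is the gradient of
\begin{equation}\label{eq:convex}
(1-u)\log K_0+u\log K_1.
\end{equation}
Both polynomials have nonnegative coefficients and degree at most one in each variable. Hence, for $u\in[0,1]$, we have $\alpha_e\in[0,1]$, and \eqref{eq:convex} is convex in $x$. We denote its Hessian in $x$ by $Q_u$. Homogeneity gives $Q_u\mathbf 1=0$, where $\mathbf 1=(1,\dots,1)$.

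\section{Free resistance formula}\label{sec:formula}

In this section, $(X_e)_{e\in E}$ are free, positive and invertible, and $T_e:=T_{X_e}$.

\subsection{The fixed point equation}

\begin{lem}\label{lem:fixed}
For each $u\in[0,1]$, the system
\begin{equation}\label{eq:system}
r_e=T_e(\alpha_e(u,r)),\qquad e\in E,
\end{equation}
has a unique solution $r(u)\in(0,\infty)^E$. The Jacobian of the system with respect to $r$ is invertible at the solution, and $r(u)$ is real analytic on $[0,1]$.
\end{lem}

\begin{proof}
The right-hand side maps the box $\prod_e[T_e(1),T_e(0)]$ continuously into itself. Brouwer's theorem gives a solution.

Let $r,r'$ be two solutions, and write $\alpha,\alpha'$ for the corresponding vectors. Since \eqref{eq:convex} is convex,
$$
0\le\sum_e(\alpha_e-\alpha_e')(\log r_e-\log r_e')=\sum_e(\alpha_e-\alpha_e')\big(\log T_e(\alpha_e)-\log T_e(\alpha_e')\big).
$$
Each term on the right is nonpositive, so each term vanishes. In either case, $\alpha_e=\alpha_e'$ or $T_e(\alpha_e)=T_e(\alpha_e')$, we get $r_e=r_e'$.

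The Jacobian of $x_e-\log T_e(\alpha_e)$ in $x$ is $1+DQ_u$, where $D$ is diagonal with entries $-(\log T_e)'(\alpha_e)\ge0$. A product of two positive semidefinite matrices has nonnegative eigenvalues, so the Jacobian is invertible. Analyticity follows from the implicit function theorem and uniqueness.
\end{proof}

\subsection{S-transform of the effective resistance}

The next proof expands a resolvent in centered variables. This device goes back to Haagerup \cite{Haa97} and was used with matrix coefficients by Lehner \cite{Leh01}.

\begin{thm}[Free resistance formula]\label{thm:formula}
For every $u\in[0,1]$, we have $T_{\sfR(X)}(u)=\sfR(r(u))$.
\end{thm}

\begin{proof}
By continuity, we may assume $0<u<1$. Put $r=r(u)$, $\alpha_e=\alpha_e(u,r)$ and $y=\frac{1-u}{u}\sfR(r)$. Consider the scalar matrices
$$
B:=M(r)+y\Pi,\qquad H:=\Gamma B^{-1}\Gamma^\top.
$$
By \eqref{eq:Kirchhoff}, $\det B=K_0(r)(\sfR(r)+y)$. Differentiating with $y$ held fixed gives
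$$
r_eH_{ee}=\frac{\partial\log\det B}{\partial\log r_e}=q_e+\frac{\sfR(r)}{\sfR(r)+y}\,\eps_e=\alpha_e.
$$
Define
$$
f_e(x):=\frac{x-r_e}{1+H_{ee}(x-r_e)}=\frac{r_e(x-r_e)}{(1-\alpha_e)r_e+\alpha_ex},\qquad Y_e:=f_e(X_e).
$$
The variables $Y_e$ are free. They are centered by \eqref{eq:T} and \eqref{eq:system}.

The function $f_e$ is continuous and strictly increasing on $(0,\infty)$, and $f_e(r_e)=0$. Hence $X_{e,s}:=f_e^{-1}(sY_e)$ is positive and invertible for every $s\in[0,1]$. Put $Y=\diag(Y_e)$ and $\Delta_s=\diag(X_{e,s}-r_e)$. Write $H=H_{\rm d}+H_{\rm o}$, where $H_{\rm d}$ is the diagonal part. Then $1+H_{\rm d}\Delta_s$ is invertible, and
\begin{equation}\label{eq:factor}
\Delta_s=sY(1+H_{\rm d}\Delta_s),\qquad1+H\Delta_s=(1+sH_{\rm o}Y)(1+H_{\rm d}\Delta_s).
\end{equation}
The matrix $B+\Gamma^\top\Delta_s\Gamma=M((X_{e,s})_e)+y\Pi$ is positive and invertible. Since $1+UV$ is invertible whenever $1+VU$ is, $1+H\Delta_s$ is invertible. By \eqref{eq:factor}, so is $1+sH_{\rm o}Y$, for every $s\in[0,1]$.

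It follows that
$$
s\longmapsto({\rm id}\otimes\varphi)\big[Y(1+sH_{\rm o}Y)^{-1}\big]
$$
is real analytic on $[0,1]$. Its Taylor coefficients at $0$ are $(-1)^n({\rm id}\otimes\varphi)[Y(H_{\rm o}Y)^n]$. Since $H_{\rm o}$ has zero diagonal, each entry of $Y(H_{\rm o}Y)^n$ is a linear combination of products $Y_{e_0}\cdots Y_{e_n}$ with $e_j\ne e_{j+1}$. These have expectation zero by freeness. Therefore the function vanishes on $[0,1]$.

At $s=1$, the Woodbury identity and \eqref{eq:factor} give
\begin{align*}
(M(X)+y\Pi)^{-1}&=B^{-1}-B^{-1}\Gamma^\top\Delta_1(1+H\Delta_1)^{-1}\Gamma B^{-1}\\
&=B^{-1}-B^{-1}\Gamma^\top Y(1+H_{\rm o}Y)^{-1}\Gamma B^{-1}.
\end{align*}
Hence $({\rm id}\otimes\varphi)[(M(X)+y\Pi)^{-1}]=B^{-1}$. By the Schur complement formula, the $(0,0)$ entry of this identity is
$$
\varphi\big((\sfR(X)+y)^{-1}\big)=\frac1{\sfR(r)+y}.
$$
In view of \eqref{eq:Tresolvent}, this means $T_{\sfR(X)}(u)=\sfR(r)$.
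\end{proof}

We call $r^0:=r(0)$ the {\it mean network}, because $\varphi(\sfR(X))=\sfR(r^0)$. In general, $r_e^0$ differs from $\varphi(X_e)$.

\section{Variance inequality and balanced networks}\label{sec:variance}

Let $X_e\sim\mu[t_e;p_e,a_e]$ be free, with $t_e,p_e>0$ and $1<a_e\le\infty$. Put
$$
P:=\sum_ep_e+b,\qquad A:=\sum_ea_e-b.
$$
Since $|E|\ge b+1$, we have $1<A\le\infty$.

\begin{defn}\label{def:balanced}
The family $(X_e)$ is {\it balanced} if the following two conditions hold at the mean network $r=r^0$.
\begin{enumerate}[\rm (1)]
\setlength{\itemsep}{-\parsep}
\item For every $e\in E$,
\begin{equation}\label{eq:balance}
p_e+q_e(r)=P\,\eps_e(r).
\end{equation}
\item Either all $a_e$ are infinite, or all $a_e$ are finite and $a_e-q_e(r)=A\,\eps_e(r)$ for every $e\in E$.
\end{enumerate}
\end{defn}

This is unrelated to the balance of a Wheatstone bridge in the engineering sense. Indeed, \eqref{eq:balance} forces every edge to carry current.

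\begin{thm}[Variance inequality]\label{thm:variance}
We have
\begin{equation}\label{eq:variance}
\frac{\kappa_2(\sfR(X))}{\kappa_1(\sfR(X))^2}\ge\frac1P+\frac1A.
\end{equation}
Moreover, the following are equivalent.
\begin{enumerate}[\rm (1)]
\setlength{\itemsep}{-\parsep}
\item Equality holds in \eqref{eq:variance}.
\item The family $(X_e)$ is balanced.
\item $\sfR(X)\sim\mu[t;P,A]$ for some $t>0$, which is then $\sfR(r^0)$.
\end{enumerate}
\end{thm}

\begin{proof}
In this proof, $q_e$, $\eps_e$ and $Q_0$ are evaluated at $r^0$. Put
$$
\xi_e:=p_e+q_e>0,\qquad\zeta_e:=a_e-q_e\in(0,\infty],\qquad w_e:=\left(\frac1{\xi_e}+\frac1{\zeta_e}\right)^{-1}.
$$
By \eqref{eq:sums}, $\sum_e\xi_e=P$ and $\sum_e\zeta_e=A$. By \eqref{eq:Tgamma}, $-(\log T_e)'(q_e)=1/w_e$.

Let $W=\diag(w_e)$, and let $\dot x$ be the derivative of $(\log r_e(u))_e$ at $u=0$. Differentiating \eqref{eq:system} gives $W\dot x=-(Q_0\dot x+\eps)$. Hence Theorem \ref{thm:formula} and \eqref{eq:Tmoments} yield
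$$
\frac{\kappa_2(\sfR(X))}{\kappa_1(\sfR(X))^2}=-\langle\eps,\dot x\rangle=\big\langle\eps,(W+Q_0)^{-1}\eps\big\rangle.
$$
The matrix $W+Q_0$ is positive definite, and $(W+Q_0)\mathbf 1=w$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
1=\langle\eps,\mathbf 1\rangle^2\le\big\langle\eps,(W+Q_0)^{-1}\eps\big\rangle\sum_ew_e,
\end{equation}
with equality if and only if $\eps$ is proportional to $w$.

Next we claim that
\begin{equation}\label{eq:harmonic}
\sum_ew_e\le\left(\frac1P+\frac1A\right)^{-1}.
\end{equation}
If $A=\infty$, this follows from $w_e\le\xi_e$, and equality holds if and only if all $a_e$ are infinite. If $A<\infty$, we use
$$
w_e=\min_{c\in\R}\big(c^2\xi_e+(1-c)^2\zeta_e\big),
$$
where the minimum is attained only at $c=\zeta_e/(\xi_e+\zeta_e)$. Taking $c=A/(P+A)$ for every edge proves \eqref{eq:harmonic}, with equality if and only if $\zeta_e/A=\xi_e/P$ for all $e$.

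Inequalities \eqref{eq:CS} and \eqref{eq:harmonic} give \eqref{eq:variance}. If both are equalities, then $\eps$, $w$ and $\xi$ are proportional, and so is $\zeta$ when it is finite. Comparing their sums shows that (1) implies (2).

Assume (2). By \eqref{eq:Tgamma}, for every $e\in E$,
$$
\frac{T_e(q_e+u\eps_e)}{T_e(q_e)}=\frac{1-u\eps_e/\zeta_e}{1+u\eps_e/\xi_e}=\frac{1-u/A}{1+u/P}=:c(u).
$$
Since $q_e$ and $\eps_e$ are invariant under scaling, $c(u)r^0$ solves \eqref{eq:system}. Theorem \ref{thm:formula} gives $T_{\sfR(X)}(u)=c(u)\sfR(r^0)$, which is (3). Finally, (3) implies (1) by \eqref{eq:Tmoments} and \eqref{eq:Tgamma}.
\end{proof}

\section{Free gamma identities and bipolar orientations}\label{sec:count}

In this section, we fix shapes $p_e>0$ and put $P=\sum_ep_e+b$.

\subsection{Solutions of the balance equation}

Let $O$ be a bipolar orientation. For a function $h:V\to\R$, let $v_e=v_e(h)$ be its drop along $e$ in the direction given by $O$. Put
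$$
\Omega_O:=\{h:V\to\R\ :\ h(o_+)=1,\ h(o_-)=0,\ v_e(h)>0\text{ for all }e\in E\}.
$$
This is an open convex subset of an affine space of dimension $|V|-2$. It is nonempty because $O$ is acyclic. Every vertex lies on a directed path from $o_+$ to $o_-$, so $0\le h\le1$ on $\Omega_O$. For $h\in\Omega_O$ and $r\in(0,\infty)^E$, we define
$$
F(h,r):=\sum_e\left(p_e\log r_e+\frac{v_e(h)^2}{r_e}\right)+\log K_0(r),\qquad f_O(h):=\inf_rF(h,r).
$$

\begin{lem}\label{lem:concave}
For each $h\in\Omega_O$, the function $F(h,\cdot)$ has a unique critical point, which is its minimizer and depends smoothly on $h$. The function $f_O$ is smooth and strictly concave, and it tends to $-\infty$ at the boundary of $\Omega_O$.
\end{lem}

\begin{proof}
In the coordinates $x=\log r$, the Hessian of $F(h,\cdot)$ is $\diag(v_e^2/r_e)+Q_0$, which is positive definite. For a fixed spanning tree $\tau$, we have $K_0(r)\ge\prod_{e\notin\tau}r_e$. Therefore
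$$
F(h,r)\ge\sum_e\big((p_e+\mathbf 1_{\{e\notin\tau\}})x_e+v_e^2e^{-x_e}\big),
$$
and the right-hand side tends to $+\infty$ as $|x|\to\infty$. This proves the first assertion, and the smoothness of $f_O$.

To prove concavity, we take the currents as variables instead of the resistances. Substituting $r_e=v_e/j_e$ and using \eqref{eq:Kirchhoff}, we obtain
\begin{equation}\label{eq:currents}
f_O(h)=\sum_ep_e\log v_e+\inf_{j\in(0,\infty)^E}\left\{\sum_e(v_ej_e-p_e\log j_e)+\log\det M_0\big((v_e/j_e)_e\big)\right\}.
\end{equation}
For fixed $j$, the matrix $M_0((v_e/j_e)_e)$ is positive definite and affine in $h$. So the expression in braces is concave in $h$, and hence so is the infimum. Taking $j=\mathbf 1$ shows that the infimum is at most $|E|+\log K_0(\mathbf 1)$. The first sum in \eqref{eq:currents} is strictly concave, because $h\mapsto(v_e(h))_e$ is injective. It tends to $-\infty$ at the boundary, because $v_e\le1$ and some $v_e$ tends to $0$ there.
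\end{proof}

Thus $f_O$ has exactly one critical point, its maximizer. We denote it by $h^O$ and put $v_e^O:=v_e(h^O)$. When $|V|=2$, the set $\Omega_O$ is a single point, and this point is $h^O$.

\begin{prop}\label{prop:balance}
Let $r\in(0,\infty)^E$ solve \eqref{eq:balance}. Then every edge carries a nonzero current, and the directions of the currents form a bipolar orientation. Each bipolar orientation $O$ arises from exactly one solution up to a common factor, and the voltage of that solution is $h^O$.
\end{prop}

\begin{proof}
Equation \eqref{eq:balance} gives $\eps_e>0$, so $v_e\ne0$ by \eqref{eq:energy}. Orient each edge in the direction of decreasing voltage. This orientation is acyclic, $o_+$ is a source, and $o_-$ is a sink. No other vertex is a source or a sink, since the voltage is harmonic there.

Now fix $O$. A point $(h,r)\in\Omega_O\times(0,\infty)^E$ is critical for $F$ if and only if $h$ is the voltage of $r$ and
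\begin{equation}\label{eq:critical}
\frac{v_e^2}{r_e}=p_e+q_e(r),\qquad e\in E.
\end{equation}
When $h$ is the voltage, the left-hand side equals $\eps_e(r)/\sfR(r)$. By \eqref{eq:sums}, equation \eqref{eq:critical} is then equivalent to \eqref{eq:balance} together with $\sfR(r)=1/P$. So the critical points of $F$ correspond to the solutions of \eqref{eq:balance} with orientation $O$, each scaled so that $\sfR(r)=1/P$. By Lemma \ref{lem:concave}, the critical points of $F$ also correspond bijectively to those of $f_O$, and there is exactly one.
\end{proof}

\subsection{Classification of the identities}

We use the theorem of Greene and Zaslavsky \cite[Theorem 7.2]{GZ83} that the number of bipolar orientations of $N$ is $\beta(\widehat N)$, the coefficient of $x$ in the Tutte polynomial of $\widehat N$. Our standing assumption means that $\widehat N$ is $2$-connected, so $\beta(\widehat N)\ge1$ \cite{Cra67}.

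\begin{thm}[Free gamma identities]\label{thm:count}
Let $G_e\sim\eta(p_e,1)$ be free, and let $\theta_e,\theta>0$. Then $\sfR((\theta_eG_e)_e)\sim\eta(P,\theta)$ if and only if there is a bipolar orientation $O$ such that
\begin{equation}\label{eq:scales}
\theta_e=\theta\left(\frac{P\,v_e^O}{p_e}\right)^2,\qquad e\in E.
\end{equation}
Different orientations give non-proportional vectors $(\theta_e)$. Hence there are exactly $\beta(\widehat N)$ solutions up to a common factor. They are exactly the scales that minimize $\kappa_2/\kappa_1^2$ for the effective resistance, and the minimum is $1/P$.
\end{thm}

\begin{proof}
For $X_e=\theta_eG_e$, we have $T_e(u)=\theta_ep_e^2/(p_e+u)$. So the mean network is the unique solution $r$ of
\begin{equation}\label{eq:theta_r}
\theta_ep_e^2=r_e\big(p_e+q_e(r)\big),\qquad e\in E.
\end{equation}
Conversely, \eqref{eq:theta_r} determines $(\theta_e)$ from any $r\in(0,\infty)^E$. Thus $(\theta_e)\mapsto r$ is a bijection of $(0,\infty)^E$ that commutes with multiplication by constants.

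By Theorem \ref{thm:variance}, $\sfR(X)\sim\eta(P,\theta)$ if and only if $r$ solves \eqref{eq:balance} and $\sfR(r)=P\theta$. By Proposition \ref{prop:balance}, there is exactly one such $r$ for each bipolar orientation $O$, and those for different orientations are not proportional. For this $r$, equations \eqref{eq:theta_r}, \eqref{eq:balance} and \eqref{eq:energy} give
$$
\theta_ep_e^2=Pr_e\eps_e=P\,\sfR(r)(v_e^O)^2=\theta P^2(v_e^O)^2,
$$
which is \eqref{eq:scales}. The last assertion follows from Theorem \ref{thm:variance}.
\end{proof}

For edges in series we have $v_e^O=p_e/P$, and for edges in parallel we have $v_e^O=1$. This recovers \eqref{eq:seriesparallel} and \cite[Theorem 6.4]{SU25}. It also explains the shift of the shape in a harmonic sum: each independent cycle adds $1$.

The same solutions give all balanced families with $\lambda>1$.

\begin{cor}[Free beta prime identities]\label{cor:betaprime}
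Let $r$ solve \eqref{eq:balance}, and let $A<\infty$ be such that $a_e:=q_e(r)+A\eps_e(r)>1$ for every $e$. This holds for all large $A$. Put
$$
t_e:=r_e\,\frac{1+q_e(r)/p_e}{1-q_e(r)/a_e}.
$$
If $X_e\sim\mu[t_e;p_e,a_e]$ are free, then $\sfR(X)\sim\mu[\sfR(r);P,A]$. Every balanced family with shapes $p_e$ and finite $a_e$ is of this form.
\end{cor}

\begin{proof}
By \eqref{eq:sums}, $\sum_ea_e-b=A$. The formula for $t_e$ says that $r_e=T_e(q_e(r))$, that is, $r$ is the mean network. Both assertions now follow from Definition \ref{def:balanced} and Theorem \ref{thm:variance}.
\end{proof}

\begin{ex}[Wheatstone bridge]\label{ex:bridge}
Let $k,k'$ be the two inner vertices, and number the edges $o_+k$, $o_+k'$, $ko_-$, $k'o_-$, $kk'$ by $1,\dots,5$. Then $b=2$, and there are two bipolar orientations. Take $p_e=p$ for all $e$, so that $P=5p+2$. For $|d|<1$ and $0<m<1$, consider
$$
r_1=r_4=\frac{1-d}2,\qquad r_2=r_3=\frac{1+d}2,\qquad r_5=\frac{1-m}{2m}.
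$$
Kirchhoff's laws give $\sfR(r)=(1-d^2m)/2$ and
\begin{gather*}
i_1=i_4=\frac{1+dm}2,\qquad i_2=i_3=\frac{1-dm}2,\qquad i_5=dm,\\
q_1=q_4=\frac{(1-d)(1+m)}4,\qquad q_2=q_3=\frac{(1+d)(1+m)}4,\qquad q_5=1-m.
\end{gather*}
Both sides of \eqref{eq:balance} have the same sum over $e$. So, for $d\neq0$, it suffices to check the equation for edge $5$ and the difference of the equations for edges $1$ and $2$. These are
$$
(p+1-m)(1-d^2m)=P(1-m)d^2m,\qquad(1+m)(1-d^2m)=P(1-2m+d^2m^2),
$$
and they are solved by
$$
m=\frac{3p+1}{5p+3},\qquad d^2=\frac{5p^2+5p+2}{(3p+1)(3p+2)}.
$$
The two signs of $d$ give the two orientations. Put $\delta:=(3p+2)d$. Then $Pv_5=\delta$, $Pv_1=Pv_4=(P-\delta)/2$ and $Pv_2=Pv_3=(P+\delta)/2$. For free $G_1,\dots,G_5\sim\eta(p,1)$, Theorem \ref{thm:count} gives
$$
\sfR\left(\frac{(P-\delta)^2}4G_1,\ \frac{(P+\delta)^2}4G_2,\ \frac{(P+\delta)^2}4G_3,\ \frac{(P-\delta)^2}4G_4,\ \delta^2G_5\right)\overset{\rmd}{=}p^2G^{(5p+2)}.
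$$
For $p=1$, we have $\delta^2=15$, and we obtain \eqref{eq:bridgeintro}. As $p\to\infty$, $|v_5|$ tends to $1/\sqrt5$, which is the value for equal energies in \cite[Section 2.1]{AK17}.
\end{ex}

\section{Rigidity}\label{sec:rigidity}

In this section, $X_e\sim\eta(p_e,\theta_e)$ are free, and we assume that $\sfR(X)\sim\mu_{t,\theta,\lambda}$ for some $t,\theta>0$ and $\lambda\ge1$. Since $\sfR(X)$ is invertible, this law is of the form $\mu[t;p,a]$. Put $\ell_e:=p_e\sqrt{\theta_e}$. By Theorem \ref{thm:formula}, the solution $r=r(u)$ satisfies, for $u\in[0,1]$,
\begin{align}
\frac{\ell_e^2}{r_e}&=p_e+q_e(r)+u\,\eps_e(r),\qquad e\in E,\label{eq:curve1}\\
\sfR(r)&=t\,\frac{1-u/a}{1+u/p}.\label{eq:curve2}
\end{align}
We will continue this solution beyond $[0,1]$ in both directions, and read off the shape $p$ at each end.

\subsection{Continuation of the solution}

The system \eqref{eq:curve1} is rational in $(u,r)$ with real coefficients, and its Jacobian in $r$ is invertible by Lemma \ref{lem:fixed}. Hence the functions $r_e(u)$ are algebraic. Let $\Sigma$ be the compact Riemann surface of the function field $\C(u,(r_e)_e)$. Equations \eqref{eq:curve1} and \eqref{eq:curve2} hold on $\Sigma$ as identities of meromorphic functions.

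Complex conjugation induces an antiholomorphic involution of $\Sigma$, whose fixed points form finitely many disjoint circles. The solution $r(u)$, $0<u<1$, defines an arc $\calC_0$ in one of these circles. Consider the subset of that circle on which $0<r_e<\infty$ for all $e$, and let $\calC$ be its connected component containing $\calC_0$. On $\calC$, we have $0<\sfR(r)<\infty$, so $-p<u<a$ by \eqref{eq:curve2}.

\begin{lem}\label{lem:arc}
The set $\calC$ is an open arc. Near one end of it we have $u\le0$, and near the other we have $u\ge1$. At each end, $u$ and all $r_e$ have limits in $[-\infty,\infty]$, and at least one $r_e$ tends to $0$ or to $\infty$.
\end{lem}

\begin{proof}
We first show that $\calC_0$ contains every point of $\calC$ with $0<u<1$. At such a point, $r=r(u)$ by the uniqueness in Lemma \ref{lem:fixed}. If one such point were outside $\calC_0$, then the nearby points of $\calC$ would give infinitely many pairs of distinct points of $\Sigma$ with the same values of $(u,r)$. This is impossible, because $u$ and the $r_e$ generate the function field.

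Thus $u$ takes each value in $(0,1)$ exactly once on $\calC$. So $\calC$ is not a full circle, and $u\le0$ on one side of $\calC_0$, while $u\ge1$ on the other. The limits exist because the functions are meromorphic. The last assertion follows from the definition of $\calC$.
\end{proof}

We call these the {\it lower end} and the {\it upper end}. We write $f\asymp g$ if $f/g$ is bounded away from $0$ and $\infty$ near the end under consideration.

\begin{lem}\label{lem:ends}
The following hold.
\begin{enumerate}[\rm (1)]
\setlength{\itemsep}{-\parsep}
\item At the lower end, $\sfR(r)\to\infty$. There is a set $J\subset E$ such that $r_e\asymp\sfR(r)$ for $e\in J$, and $r_e\asymp1$ for $e\notin J$.
\item We have $a=\infty$. At the upper end, $\sfR(r)\to0$. There is a set $I\subset E$, containing a path between the terminals, such that $r_e\asymp\sfR(r)$ for $e\in I$, and $r_e\asymp1$ for $e\notin I$.
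\end{enumerate}
\end{lem}

\begin{proof}
Consider an end at which $u$ has a finite limit. The right-hand side of \eqref{eq:curve1} is bounded there, so no $r_e$ tends to $0$. By Lemma \ref{lem:arc}, the set $J:=\{e:r_e\to\infty\}$ is nonempty. For $e\in J$, equation \eqref{eq:curve1} gives
$$
u\,\eps_e=\frac{\ell_e^2}{r_e}-p_e-q_e\le-\frac{p_e}2
$$
near the end. Hence $u<0$, and $\eps_e$ is bounded away from $0$. By \eqref{eq:energy}, $\eps_e\le\min\{\sfR(r)/r_e,\ r_e/\sfR(r)\}$, so $r_e\asymp\sfR(r)$. This proves (1), since $-p<u\le0$ near the lower end.

The same argument shows that $u$ has no finite limit at the upper end. So $u\to\infty$ there, and $a=\infty$. With $L:=\sqrt{tp}$, equation \eqref{eq:curve2} becomes
\begin{equation}\label{eq:curve3}
\sfR(r)=\frac{L^2}{p+u}.
\end{equation}
Put $c:=\sqrt{u\,\sfR(r)}=L+O(1/u)$. Multiplying \eqref{eq:curve1} by $r_e$ and using \eqref{eq:energy}, we get
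\begin{equation}\label{eq:length}
\ell_e^2=r_e(p_e+q_e)+c^2v_e^2.
\end{equation}
Also, \eqref{eq:curve1} gives $\ell_e^2/(p_e+1+u)\le r_e\le\ell_e^2/p_e$. Put $I:=\{e:r_e\to0\}$, which is nonempty because $\sfR(r)\to0$. Then $r_e\asymp1$ for $e\notin I$. It remains to show that each $e\in I$ lies on a path between the terminals that is contained in $I$, and that $r_e=O(1/u)$.

By \eqref{eq:length}, $|v_f|\to\ell_f/L>0$ for every $f\in I$. Fix $e\in I$. The unit current is an acyclic flow, so it is a sum of at most $|E|$ flows along directed paths from $o_+$ to $o_-$. Hence some directed path $\gamma$ through $e$ satisfies $|i_f|\ge|i_e|/|E|$ for all $f\in\gamma$. For these edges,
$$
r_f=\frac{\sfR(r)|v_f|}{|i_f|}\le\frac{|E|\,\sfR(r)}{|i_e|}=\frac{|E|\,r_e}{|v_e|}.
$$
Choose a sequence of points tending to the upper end along which $\gamma$ is the same path. Then $r_f\to0$ for $f\in\gamma$, so $\gamma\subset I$. Along this sequence $\sum_{f\in\gamma}|v_f|=1$, and passing to the limit gives $\sum_{f\in\gamma}\ell_f=L$.

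At every point near the upper end, we have $\sum_{f\in\gamma}|v_f|\ge1$, and \eqref{eq:length} gives $c|v_f|\le\ell_f$. Therefore
$$
\sum_{f\in\gamma}\frac{p_fr_f}{2\ell_f}\le\sum_{f\in\gamma}\frac{r_f(p_f+q_f)}{\ell_f+c|v_f|}=\sum_{f\in\gamma}(\ell_f-c|v_f|)\le L-c=O(1/u).
$$
In particular, $r_e=O(1/u)$.
\end{proof}

\subsection{Comparison of the two ends}

\begin{thm}[Rigidity]\label{thm:rigidity}
Let $X_e\sim\eta(p_e,\theta_e)$ be free, and suppose that $\sfR(X)\sim\mu_{t,\theta,\lambda}$. Then $\lambda=1$. If the shapes satisfy \eqref{eq:NR}, then $t/\theta=P$, and \eqref{eq:scales} holds for some bipolar orientation.
\end{thm}

\begin{proof}
Lemma \ref{lem:ends} gives $a=\infty$, that is, $\lambda=1$. Summing \eqref{eq:curve1} over $e$ gives $\sum_e\ell_e^2/r_e=P+u$. Now multiply \eqref{eq:curve1} by $\rmd\log r_e$ and sum over $e$. Along $\calC$, we obtain
$$
-\rmd u=\rmd\left(\sum_ep_e\log r_e+\log K_0(r)\right)+u\,\rmd\log\sfR(r).
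$$
By \eqref{eq:curve3}, $-\rmd u=(p+u)\,\rmd\log\sfR(r)$. Consequently,
\begin{equation}\label{eq:conserved}
K_0(r)\prod_er_e^{p_e}={\rm const}\cdot\sfR(r)^p\qquad\text{on }\calC.
\end{equation}
All terms of $K_0(r)$ are positive on $\calC$, so its order at an end is that of its largest term. Inserting Lemma \ref{lem:ends} into \eqref{eq:conserved} at the lower and upper ends, we find
\begin{equation}\label{eq:twoends}
p=p(J)+\max_\tau|J\setminus\tau|,\qquad p=p(I)+\min_\tau|I\setminus\tau|,
\end{equation}
where $\tau$ runs over the spanning trees. The maximum and the minimum are integers between $0$ and $b$. Hence \eqref{eq:NR} forces $I=J$. Then \eqref{eq:twoends} shows that $|I\setminus\tau|$ is the same for every spanning tree $\tau$.

We claim that $I=E$. Let $\gamma\subset I$ be a path between the terminals, and suppose that $e\notin I$. The edge $e$ lies on a simple path between the terminals. The portion of that path through $e$, between two consecutive vertices of $\gamma$, forms a cycle with a segment of $\gamma$. This cycle contains $e$ and some edge $f\in I$. Remove $e$ from the cycle and extend what remains to a spanning tree $\tau$. Replacing $f$ by $e$ in $\tau$ gives another spanning tree, with a different value of $|I\setminus\tau|$. This is a contradiction.

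Thus $I=E$, and \eqref{eq:twoends} gives $t/\theta=p=p(E)+b=P$. Theorem \ref{thm:count} completes the proof.
\end{proof}

\subsection{Final remark}\label{sec:final}

For resonant shapes, which include equal shapes on two or more edges, Theorem \ref{thm:count} classifies the identities whose result has shape $P$. We have not excluded further identities whose result has a smaller shape. Such an identity does exist on the boundary of the parameter range.

Let $\pi_{\theta,1}$ be the Marchenko--Pastur law with R-transform $\theta z/(1-\theta z)$, and let $\mu^{\langle-1\rangle}$ denote the image of $\mu$ under $x\mapsto1/x$. The unbounded law $\pi_{\ell^{-2},1}^{\langle-1\rangle}$ is the limit of $\eta(p,\ell^2/p^2)$ as $p\to0$, so it plays the role of a free gamma law of shape $0$. For $0<c<d$, we have
\begin{equation}\label{eq:boundary}
\eta(1,c^2)\boxplus\nu=\eta(1,d^2),\qquad\nu:=\big(\pi_{(d-c)^{-2},1}\boxplus\pi_{(d+c)^{-2},1}\big)^{\langle-1\rangle}.
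\end{equation}
To check this, use $R_\mu(zS_\mu(z))=z$ and $S_{\mu^{\langle-1\rangle}}(z)=1/S_\mu(-1-z)$. They show that, for small $w>0$, the function $u=-R_\nu(-w)$ is the solution of
$$
\big((d-c)^2w-u^2\big)\big((d+c)^2w-u^2\big)=u^2
$$
with $u\sim(d^2-c^2)w$ as $w\to0$. On the other hand, $U_c:=-R_{\eta(1,c^2)}(-w)$ satisfies $U_c(1+U_c)=c^2w$. With $u=U_d-U_c$ and $s=U_d+U_c$, we have $(d^2-c^2)w=u(1+s)$ and $2(d^2+c^2)w=2s+s^2+u^2$. Substitution shows that this $u$ is the same solution, which proves \eqref{eq:boundary}.

The left-hand side of \eqref{eq:boundary} is the effective resistance of one edge of shape $1$ in series with two parallel edges of shape $0$. Here $P=2$, while the result has shape $1$. Whether this can happen when all shapes are positive remains open.

\end{document}
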